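# Second-order optimality conditions for convex composite functions with flat kinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Poliquin (1992) proved a second-order necessary condition for convex composite optimization in which the curvature of the outer function $h$ is added to a maximum of Lagrangian Hessians. They left open the extension of the matching sufficient condition beyond Rockafellar's piecewise linear-quadratic case. For $C^2$ data satisfying the basic constraint qualification, we show that the strict form of their condition is equivalent to quadratic growth whenever the kinks of $h$ are flat to second order. This hypothesis cannot be weakened if the problem may also contain a differentiable convex term and one inequality constraint. It holds for all separable convex functions and for finite expectations of finite piecewise linear-quadratic convex functions under arbitrary distributions, including functions that are not parabolically regular. Exact flatness plays the same role for general growth conditions with $C^1$ data. For outer functions that are everywhere $C^2$-reducible, both kinds of flatness amount to the active manifolds being affine.

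*AMS Subject Classifications:* 90C30, 90C46, 49J52, 90C15.

*Key words:* Convex composite functions, second-order sufficient conditions, quadratic growth, nonunique multipliers.

## 1. Introduction

We consider the problem

$$\text{minimize}\quad f(x):=F_0(x)+h(F(x))\quad\text{over } x\in\mathbb R^n, \tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous and convex, and the data $F_0$ and $F$ are at least $C^1$. Fix $\bar x\in\operatorname{dom}f$ and put $z:=F(\bar x)$ and $A:=F'(\bar x)$. The *basic constraint qualification* is

$$N(z\mid\operatorname{dom}h)\cap\operatorname{Nul}(A^{\mathrm T})=\{0\}.$$

Let $L(x,y):=F_0(x)+\langle y,F(x)\rangle$. The multipliers and the critical directions form the sets

$$M:=\{y\in\partial h(z):\nabla_xL(\bar x,y)=0\},\qquad D:=\{d:\langle\nabla_xL(\bar x,y),d\rangle\le0\ \ \forall y\in\partial h(z)\}.$$

Our subject is the condition that $M\neq\emptyset$ and

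$$h''_*(d)+\max_{y\in M}d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d>0\qquad\text{for all }d\in D\setminus\{0\}, \tag{1.2}$$

where

$$h''_*(d):=\liminf_{t\downarrow0,\ u\to d}\frac{h(z+tAu)-h(z)+t\langle\nabla F_0(\bar x),u\rangle}{\frac12t^2}.$$

Condition (1.2) separates the two sources of curvature. Its first term belongs to the convex problem obtained by linearizing the data. Its second term involves $h$ only through $\partial h(z)$.

Assume the basic constraint qualification and $C^2$ data. Rockafellar [17, 18] showed that (1.2) characterizes quadratic growth when $h$ is piecewise linear-quadratic. Building on Ioffe [8] and Burke [5], Burke and Poliquin [6, Theorem 6.2] proved that the non-strict inequality is necessary for a local minimum for every $h$. (Their format is recovered by absorbing $F_0$ into the composition.) They left open the extension of the sufficient condition to more general $h$. Some hypothesis is needed.

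**Example.** Let $h(a,b,c)=\max\{a+c^2,b\}$, $F(x)=(-\frac32x^2,-\frac12x^2,x)$ and $F_0=0$. At $\bar x=0$ the left side of (1.2) is $2d^2-d^2$. Yet $f(x)=-\frac12x^2$.

Most other work lets the curvature of $h$ depend on the multiplier and places it inside the maximum; see Kawasaki [10], Cominetti [7] and, recently, [1]. Ioffe [9] gave formulas for the lower second-order epi-derivative with a general convex outer function. Sufficient conditions with multiplier-dependent curvature hold in great generality ([19, Theorem 13.14], [2]). They are matched by necessary conditions under the second-order regularity of Bonnans, Cominetti and Shapiro [3], or under parabolic regularity and accompanying hypotheses [12, 13]. We show that the validity of (1.2) is governed by a different property, which fails in the example because the kink $b=a+c^2$ is curved.

In Section 2 we define *flat* and *second-order flat* kinks by strengthening the monotonicity inequality for $\partial h$. The flat functions include the piecewise linear-quadratic functions, all separable convex functions, sums of Euclidean norms, and finite expected recourse functions of linear and convex quadratic stochastic programs.

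Section 3 reduces (1.1) to a finite valued problem. The idea of using an infimal convolution for this comes from [6], where the penalty is large and acts in all directions. Our penalty is arbitrarily small and acts only along the range of $A$.

Sections 4 and 5 contain the main results. Under the basic constraint qualification, (1.2) is equivalent to quadratic growth whenever $h$ is second-order flat at $z$ (Theorem 4.2). Conversely, suppose that $h$ is not second-order flat at $z$. Then, after a differentiable convex term and one inequality constraint are adjoined, (1.2) can hold at a point that is not a local minimizer (Theorem 5.1). Theorems 4.1 and 5.2 give the corresponding results for exact flatness and general growth conditions.

In Section 6 we exhibit a flat function that is not parabolically regular. We also treat the $C^2$-reducible functions, for which the criterion becomes geometric and the differentiable term can be omitted.

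Throughout, convex functions are proper and lower semi-continuous. The norm $|\cdot|$ is Euclidean with closed unit ball $\mathbb B$, and $\iota_C$ is the indicator function of $C$. The direct sum of $h_1$ and $h_2$ is $(h_1\oplus h_2)(u_1,u_2):=h_1(u_1)+h_2(u_2)$. For $z\in\operatorname{dom}\partial h$, we write $V_h(z)$ for the subspace parallel to the affine hull of $\partial h(z)$. A map is *negligible* if it vanishes at $0$ and its Lipschitz constant on $\delta\mathbb B$ tends to $0$ with $\delta$. Standard convex analysis is taken from [16].

## 2. First-order theory of flat kinks

Let $y,y'\in\partial h(z)$, and let $(z_k,y_k)\to(z,y)$ with $y_k\in\partial h(z_k)$. Monotonicity gives

$$\langle y'-y,z_k-z\rangle\le\langle y_k-y,z_k-z\rangle,$$

and the right side is nonnegative. We ask for more.

**Definition 2.1.** The convex function $h$ is *flat* at $z\in\operatorname{dom}\partial h$ if, for all such $y,y'$ and sequences,

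$$\langle y'-y,z_k-z\rangle\le0\quad\text{for all large }k. \tag{2.1}$$

It is *second-order flat* at $z$ if, for all such $y,y'$ and sequences, there are $\varepsilon_k\downarrow0$ with

$$\langle y'-y,z_k-z\rangle\le\varepsilon_k\big(|z_k-z|^2+\langle y_k-y,z_k-z\rangle\big). \tag{2.2}$$

When no point is named, the property is required on all of $\operatorname{dom}\partial h$.

**Remarks.** (1) Condition (2.1) says that, near $z$, the hyperplane $z+(y'-y)^\perp$ separates the points with a subgradient near $y$ from those with a subgradient near $y'$. It restricts only the kinks of $h$.

(2) The function $\max\{u_1^4,u_2\}$ is second-order flat, but not flat, at the origin.

(3) To verify (2.1) or (2.2), it suffices to do so along some subsequence of each admissible sequence.

If $s$ is sublinear, then $\partial s(w)$ is the set of maximizers of $\langle\cdot,w\rangle$ over $\partial s(0)$. It depends only on the direction of the projection of $w$ onto $V_s(0)$. It equals $\partial s(0)$ when $w\perp V_s(0)$, and otherwise it is empty or has smaller dimension.

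**Lemma 2.1.** *Let $s$ be sublinear.*

(1) *If $s$ is flat at every $w\in\operatorname{dom}\partial s\setminus V_s(0)^\perp$, then it is flat at $0$.*

(2) *Suppose that $s$ is flat at $0$, $h$ is convex, and $h(z+u)=h(z)+s(u)+r(u)$ near $u=0$, with $r$ negligible on $\operatorname{dom}s$. Then $h$ is flat at $z$.*

**Proof.** (1) Let $y_k\in\partial s(u_k)$, $y_k\to y$ and $y'\in\partial s(0)$. After projecting onto $V_s(0)$, discarding the trivial case of zero projections and normalizing, we may assume that $u_k\to w$, a unit vector in $V_s(0)$. Then $y\in\partial s(w)$. If $y'\notin\partial s(w)$, then $\langle y'-y,w\rangle<0$ and we are done. Otherwise $\langle y'-y,u_k\rangle=\langle y'-y,u_k-w\rangle$, and flatness at $w$ applies.

(2) Let $y_k\in\partial h(z+u_k)$ with $u_k\to0$. For suitable $\varepsilon_k\to0$, the point $u_k$ is a local minimizer of $s-\langle y_k,\cdot\rangle+\varepsilon_k|\cdot-u_k|$. Hence $\operatorname{dist}(y_k,\partial s(u_k))\to0$. In particular $\partial h(z)\subset\partial s(0)$, and (2.1) for $h$ follows from (2.1) for $s$. □

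**Proposition 2.1.** *The following convex functions are flat:*

(a) *finite differentiable functions;*

(b) *all functions of one variable;*

(c) *norms that are differentiable away from the origin;*

(d) *functions whose domain is a finite union of polyhedra, on each of which the function agrees with a $C^1$ function.*

*Each kind of flatness is preserved by direct sums, by sums of two functions one of which is finite, and by affine substitutions in a finite function.*

**Proof.** In (a) we have $y'=y$. In (b), if $y'>y$, then eventually $y_k<y'$, so $z_k\le z$. The case $y'<y$ is symmetric. Part (c) follows from Lemma 2.1(1).

In (d), $s:=h'(z;\cdot)$ is polyhedral. The sets $\partial s(u)$ are closed and finite in number. So if $y_k\in\partial s(u_k)$ and $y_k\to y$, then eventually $y\in\partial s(u_k)$. Thus $s$ is flat at $0$. Near $0$, the remainder $r$ is continuous and piecewise $C^1$ on the convex set $\operatorname{dom}s$, with gradients tending to $0$ at the origin. Hence Lemma 2.1(2) applies.

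For a direct sum, add the inequalities for the summands. For a sum or a substitution, first decompose the subgradients by the sum or chain rule. Subgradients of a finite convex function are locally bounded, so the components converge along a subsequence, and the inequalities for them give the one required. □

For finite functions, flatness is equivalent to the directional derivative being everywhere a strong approximation in the sense of Robinson [15].

**Theorem 2.1.** *A convex function $h:\mathbb R^m\to\mathbb R$ is flat if and only if, for every $z$, the remainder $r(u):=h(z+u)-h(z)-h'(z;u)$ is negligible.*

**Proof.** Put $s:=h'(z;\cdot)$ and $h_t(u):=(h(z+tu)-h(z))/t$.

Suppose that $h$ is flat and $r$ is not negligible. Then for some $\varepsilon>0$ the set where $|\nabla h(z+u)-\nabla s(u)|\ge\varepsilon$ has positive measure in every ball about $0$. Choose $u_k\to0$ in this set, any $m$ of them linearly independent, with $\nabla h(z+u_k)\to y$ and $\nabla s(u_k)\to y'\ne y$.

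Since $h_t\to s$ pointwise, $\partial h(z+tu_k)$ converges to $\nabla s(u_k)$ as $t\downarrow0$ [16, Theorem 24.5]. Thus $y'$ is a limit of subgradients of $h$ at points $z+t_ku_k$ with $0<t_k<1$. Applying (2.1) to both sequences gives $\langle y'-y,u_k\rangle=0$ for all large $k$. This contradicts the independence.

For the converse we use induction on $\dim V_h(z)$, over all $h$ with everywhere negligible remainders. Dimension zero is trivial. On bounded sets, the Lipschitz constant of $h_t-s=r(t\,\cdot)/t$ tends to $0$ with $t$. At any point $w$, the remainders of $h_t$ and $s$ therefore differ by a function with arbitrarily small Lipschitz constant near $0$. Hence $s$ also has everywhere negligible remainders. By induction $s$ is flat outside $V_s(0)^\perp$, and both parts of Lemma 2.1 apply. □

**Corollary 2.1.** *Let $h(u)=\int h_\omega(u)\,dP(\omega)$, where each $h_\omega$ is finite, convex and flat, and $\omega\mapsto h_\omega(u)$ is integrable for each $u$. Then $h$ is flat.*

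**Proof.** By convexity, the Lipschitz constant of $h_\omega$ on $z+\mathbb B$ is at most a fixed multiple of the sum of $|h_\omega|$ over finitely many fixed points. It is therefore integrable. By dominated convergence, the remainder of $h$ is the integral of the remainders of the $h_\omega$, and it is negligible. □

**Example.** Let $h_\omega(u)$ be the optimal value, assumed finite, of a linear or convex quadratic program whose right-hand side is affine in $u$. Then $h_\omega$ is piecewise linear-quadratic. So the expected recourse function is flat whenever it is finite, whatever the distribution. Equality and inequality constraints can be adjoined by a direct sum.

The kinks of a general convex function lie on countably many surfaces given by differences of convex functions (Zajíček [21]). For flat functions these surfaces can be taken affine.

**Theorem 2.2.** *Let $h$ be flat, $\varepsilon>0$ and $1\le j\le m$. Let $S$ consist of the points $z\in\varepsilon^{-1}\mathbb B$ for which $\partial h(z)\cap\varepsilon^{-1}\mathbb B$ contains a $j$-dimensional ball of radius $\varepsilon$. Then $S$ lies in finitely many affine subspaces of dimension $m-j$.*

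*In particular, for a nonempty closed convex set $C$, the function $\iota_C$ is flat if and only if $C$ is locally polyhedral.*

**Proof.** Otherwise we can choose $z_k\in S$ successively so that any $m-j+2$ of them are affinely independent. Along a subsequence, $z_k\to z$ and the balls converge to a $j$-dimensional ball $B\subset\partial h(z)$. Any $y,y'\in B$ are both limits of subgradients at $z_k$, so (2.1) gives $\langle y'-y,z_k-z\rangle=0$ eventually. Taking $j$ independent differences puts all but finitely many $z_k$ in one affine subspace of dimension $m-j$, a contradiction.

If $\iota_C$ is flat, apply this with $j=1$ inside the affine hull of $C$. Within any cube, finitely many hyperplanes cover the relative boundary of $C$. Each open cell that they cut from the cube lies inside $C$ or outside $C$, so $C$ is locally polyhedral. The converse follows from Proposition 2.1(d). □

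## 3. A reduction theorem

In this section and the next, $\bar x=0$, the basic constraint qualification holds, and $M\ne\emptyset$. Put $e(x):=F(x)-z-Ax$ and define the *separated model*

$$\hat f(x):=F_0(x)+h(z+Ax)+\max_{y\in M}\langle y,e(x)\rangle.$$

Fix $\bar y\in M$ and set

$$H(u):=h(z+u)-h(z)-\langle\bar y,u\rangle\ge0,\qquad\psi(x):=L(x,\bar y)-L(0,\bar y).$$

Let $\sigma$ be the support function of $M_0:=M-\bar y=\partial H(0)\cap\operatorname{Nul}(A^{\mathrm T})$. The maps $e$ and $\psi$ are negligible, and

$$\begin{aligned}f(x)-f(0)&=H(Ax+e(x))+\psi(x),\\ \hat f(x)-\hat f(0)&=H(Ax)+\sigma(e(x))+\psi(x).\end{aligned} \tag{3.1}$$

For $0<\alpha\le1$ define the convex function

$$H_\alpha(p):=\inf_{d\in\mathbb R^n}\{H(p+Ad)+\alpha|d|\}. \tag{3.2}$$

We have $0\le H_\alpha\le H$, and the infimum is attained whenever it is finite.

**Lemma 3.1.** *There are $K\ge1$ and an open ball $U$ about $0$ on which every $H_\alpha$ is finite and $K$-Lipschitz. Moreover $M_0\subset K\mathbb B$. If $p\in U$, $v\in\partial H_\alpha(p)$, and $d$ attains the infimum in* (3.2)*, then*

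$$|d|\le H_\alpha(p)/\alpha,\qquad v\in\partial H(p+Ad),\qquad|A^{\mathrm T}v|\le\alpha,\qquad\langle v,Ad\rangle\le0.$$

*Consequently, if $\alpha_k\to0$, $p_k/\alpha_k\to0$ and $v_k\in\partial H_{\alpha_k}(p_k)$, then the corresponding $d_k$ tend to $0$ and $\operatorname{dist}(v_k,M_0)\to0$.*

**Proof.** By the constraint qualification, the convex set $\operatorname{dom}H_1=\operatorname{dom}H+\operatorname{Ran}(A)$ has no nonzero normal at $0$. Thus $H_1$ is bounded near $0$, and $0\le H_\alpha\le H_1$ gives a common Lipschitz constant. Also $M_0\subset\partial H_1(0)\subset K\mathbb B$.

The bound on $d$ holds because $H\ge0$. For all $u$ and $d'$,

$$H(u)+\alpha|d'|\ge H_\alpha(u-Ad')\ge H(p+Ad)+\alpha|d|+\langle v,u-Ad'-p\rangle.$$

Taking $d'=d$ gives $v\in\partial H(p+Ad)$. Taking $u=p+Ad$ shows that $-A^{\mathrm T}v$ is a subgradient of $\alpha|\cdot|$ at $d$, which gives the other two relations. The last assertion follows because $|v_k|\le K$ and the graph of $\partial H$ is closed. □

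**Theorem 3.1.** *Let $\tilde e:\mathbb R^n\to\mathbb R^m$ and $\tilde\psi:\mathbb R^n\to\mathbb R$ be negligible, and suppose that*

$$H(Ax+\tilde e(x))+\tilde\psi(x)\ge0$$

*near $0$. Then for each $\alpha\in(0,1]$ the same inequality holds near $0$ with $H_\alpha$ in place of $H$.*

**Proof.** We use an Ekeland-type argument. Put $\varphi(x):=H_\alpha(Ax+\tilde e(x))+\tilde\psi(x)$. Choose $\delta>0$ so that the hypothesis holds on $\delta\mathbb B$, the Lipschitz constants of $\tilde\psi$ and $K\tilde e$ there are at most $\alpha/8$, and $A(\delta\mathbb B)+\tilde e(\delta\mathbb B)\subset U$.

Given $x\in\delta\mathbb B$, let $x'$ minimize $\varphi+\frac\alpha2|\cdot-x|$ over $\delta\mathbb B$. Since $H_\alpha\ge0$,

$$\tfrac\alpha2|x'-x|-\tfrac\alpha8|x'|\le\varphi(x),$$

so $x'\to0$ as $x\to0$. Let $d$ attain the infimum in (3.2) at $p:=Ax'+\tilde e(x')$. By Lemma 3.1, $x'+d\in\delta\mathbb B$ when $x$ is small. Then

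$$\varphi(x'+d)\le H_\alpha(p+Ad)+\tilde\psi(x')+\tfrac\alpha4|d|\le H(p+Ad)+\tilde\psi(x')+\tfrac\alpha4|d|=\varphi(x')-\tfrac{3\alpha}4|d|.$$

The minimality of $x'$ gives $\varphi(x'+d)\ge\varphi(x')-\frac\alpha2|d|$. Hence $d=0$, and

$$\varphi(x)\ge\varphi(x')=H(p)+\tilde\psi(x')\ge0.\qquad\square$$

## 4. Optimality conditions

Let $\rho\ge0$ be negligible, with $|e|\le C\rho$ near $0$ for some $C$. We say that a function $\varphi$ has *$\rho$-growth* if $\varphi\ge\varphi(0)+c\rho$ near $0$ for some $c>0$. One may always take $\rho=|e|$. When $F'$ is Hölder continuous with exponent $\gamma\in(0,1]$, one may take $\rho(x)=|x|^{1+\gamma}$.

**Theorem 4.1.** *Assume the basic constraint qualification and $M\ne\emptyset$, and let $\rho$ be as above. If $f$ has $\rho$-growth, then so does $\hat f$. The converse holds in each of the following cases:*

(a) *$M$ is a singleton;*

(b) *$h$ is flat at $z$;*

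(c) *$h$ is second-order flat at $z$, the data are $C^{1,1}$, and $\rho(x)=|x|^2$.*

**Remark.** The first assertion and case (a) are close in spirit to [6, 8, 9]. Our contribution lies in cases (b) and (c).

**Proof.** Put $\alpha_k:=1/k$ and $H_k:=H_{\alpha_k}$. For a sequence $x_k$, write $t_k:=|x_k|$, $e_k:=e(x_k)$ and $\rho_k:=\rho(x_k)$.

Suppose first that $f$ has $\rho$-growth with constant $c$ and $\hat f$ does not have $\rho$-growth. By Theorem 3.1 we can choose $x_k$ with $t_k/\alpha_k\to0$ such that

$$H_k(Ax_k+e_k)+\psi(x_k)\ge c\rho_k,\qquad H(Ax_k)+\sigma(e_k)+\psi(x_k)<\rho_k/k.$$

For $v_k\in\partial H_k(Ax_k+e_k)$, Lemma 3.1 gives

$$H_k(Ax_k+e_k)\le H_k(Ax_k)+\langle v_k,e_k\rangle\le H(Ax_k)+\sigma(e_k)+o(1)\rho_k.$$

These three inequalities are incompatible for large $k$.

Now suppose that $\hat f$ has $\rho$-growth with constant $c$ and $f$ does not have $\rho$-growth. Apply Theorem 3.1 with $\tilde e=0$ and $\tilde\psi=\sigma\circ e+\psi-c\rho$. We can choose $x_k$ with $t_k/\alpha_k\to0$ such that

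$$H_k(Ax)+\sigma(e(x))+\psi(x)\ge c\rho(x)\qquad\text{for }|x|\le t_k, \tag{4.1}$$

$$H(Ax_k+e_k)+\psi(x_k)<\rho_k/k. \tag{4.2}$$

If $\rho_k=0$, then $e_k=0$ and these inequalities conflict. So $\rho_k>0$, and we may assume that $e_k/\rho_k\to q$.

Fix $\lambda\in(0,\frac12)$. Let $\theta:=1$ in cases (a) and (b), and $\theta:=1-\lambda$ in case (c). Set

$$p_k:=\theta(Ax_k+\lambda e_k),\qquad v_k\in\partial H_k(p_k),\qquad u_k:=p_k+Ad_k,$$

where $d_k$ attains the infimum defining $H_k(p_k)$. By Lemma 3.1, $u_k\to0$, $v_k\in\partial H(u_k)$, and along a subsequence $v_k\to v\in M_0$. We claim that

$$\langle v,q\rangle=\sigma(q). \tag{4.3}$$

This is trivial in case (a). For $v'\in M_0$ we have $A^{\mathrm T}(v'-v)=0$, so

$$\langle v'-v,u_k\rangle=\theta\lambda\langle v'-v,e_k\rangle. \tag{4.4}$$

In case (b) the left side is eventually nonpositive, and (4.3) follows.

In case (c), both $e_k$ and $\psi(x_k)$ are $O(t_k^2)$. By (4.2),

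$$H_k(p_k/\theta)\le H(Ax_k+e_k)+K|e_k|=O(t_k^2).$$

Convexity and $H_k\ge0$ give

$$H_k(p_k)\le\theta H_k(p_k/\theta),\qquad(\theta^{-1}-1)\langle v_k,p_k\rangle\le H_k(p_k/\theta).$$

Lemma 3.1 now yields $|d_k|=O(t_k^2/\alpha_k)=o(t_k)$ and $\langle v_k,u_k\rangle\le\langle v_k,p_k\rangle\le O(t_k^2)$. Also $\langle v,u_k\rangle=\theta\lambda\langle v,e_k\rangle=O(t_k^2)$. Therefore

$$|u_k|^2+\langle v_k-v,u_k\rangle=O(t_k^2).$$

By (2.2), the left side of (4.4) is at most $o(t_k^2)$. This proves (4.3) in case (c).

From (4.3) we have $\langle v_k,e_k\rangle=\sigma(e_k)+o(\rho_k)$. Using the subgradient inequality at $p_k$, and then convexity and (4.2), we obtain

$$\begin{aligned}H_k(\theta Ax_k)&\le H_k(p_k)+K\lambda|e_k|\\&\le H_k(\theta(Ax_k+e_k))-\theta(1-\lambda)\langle v_k,e_k\rangle+K\lambda|e_k|\\&\le-\theta\psi(x_k)-\theta(1-\lambda)\sigma(e_k)+K\lambda|e_k|+o(\rho_k).\end{aligned}$$

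Substituting this into (4.1) at $x=\theta x_k$ gives

$$c\theta^2\rho_k\le[\psi(\theta x_k)-\theta\psi(x_k)]+[\sigma(e(\theta x_k))-\theta(1-\lambda)\sigma(e_k)]+K\lambda|e_k|+o(\rho_k).$$

The right side is at most $(C'\lambda+o(1))\rho_k$, with $C'$ independent of $\lambda$. When $\theta=1$, this follows from $|\sigma(e_k)|\le K|e_k|\le KC\rho_k$. In case (c) we use in addition that $\psi'(x)$ and $e'(x)$ are $O(|x|)$. Thus $c/4\le C'\lambda$, which is false for small $\lambda$. □

For $\varphi$ finite at $0$, write

$$\mathrm d^2\varphi(d):=\liminf_{t\downarrow0,\ u\to d}\frac{\varphi(tu)-\varphi(0)}{\frac12t^2}.$$

By compactness of the unit sphere, $\varphi$ has quadratic growth if and only if $\mathrm d^2\varphi(d)>0$ for all $d\ne0$. For $C^2$ data, Taylor's formula shows that $\mathrm d^2\hat f(d)$ is the left side of (1.2). The subgradient inequality gives $h''_*(d)=+\infty$ for $d\notin D$. Hence, for every convex $h$,

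$$\text{(1.2) holds}\iff\hat f\text{ has quadratic growth.} \tag{4.5}$$

**Theorem 4.2.** *Let the data be $C^2$, and assume the basic constraint qualification and $M\ne\emptyset$. Suppose that $h$ is second-order flat at $z$, or that $M$ is a singleton. Then* (1.2) *holds if and only if there is $c>0$ such that*

$$f(x)\ge f(\bar x)+c|x-\bar x|^2\quad\text{for all }x\text{ near }\bar x.$$

*Moreover, for every $d\neq0$,*

$$\mathrm d^2f(d)=h''_*(d)+\max_{y\in M}d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d.$$

**Proof.** The equivalence follows from (4.5) and Theorem 4.1.

Let $\phi$ be positively homogeneous of degree two and smooth away from $0$. Then $\phi$ is $C^{1,1}$ with $\nabla\phi(0)=0$. Applying Theorem 4.1 with $F_0-\frac12\phi$ in place of $F_0$, we see that $\mathrm d^2f>\phi$ on the unit sphere if and only if $\mathrm d^2\hat f>\phi$ there. Both $\mathrm d^2f$ and $\mathrm d^2\hat f$ are lower semi-continuous and, by (3.1), bounded below on the sphere. Each is therefore the supremum of its smooth strict minorants, so they coincide. □

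By Proposition 2.1(d), this contains the piecewise linear-quadratic case. It applies equally to every function built by the rules of Section 2.

## 5. The necessity of flatness

All our counterexamples use one construction. Fix $y,y'\in\partial h(z)$ and put

$$\xi:=y'-y,\qquad H(u):=h(z+u)-h(z)-\langle y,u\rangle.$$

The variable is $x=(u,\tau)\in\mathbb R^m\times\mathbb R$.

**Lemma 5.1.** *Let $g,\psi,\beta$ be $C^1$ functions of $x$ that vanish at $0$ together with their gradients, with $g$ convex and $\beta\ge0$. Suppose that $H(u)+g(x)+\psi(x)\ge0$ near $0$, and that there are $x_k=(u_k,\tau_k)\to0$ with*

$$H(u_k)+g(x_k)+\psi(x_k)<\tfrac12\beta(x_k),\qquad\langle\xi,u_k\rangle\ge\beta(x_k)>0.$$

*Consider* (1.1) *with outer function $h\oplus g\oplus\iota_{\mathbb R_-}$ and data*

$$F_0(x)=-\langle y,u\rangle+\psi(x)-\tfrac12\beta(x),\qquad F(x)=\big(z+u,\ x,\ \beta(x)-\langle\xi,u\rangle\big).$$

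*Then the basic constraint qualification holds at $0$, $M\ne\emptyset$, $|e|=\beta$, and $\hat f\ge\hat f(0)+\frac12\beta$ near $0$. However, $0$ is not a local minimizer of $f$. If $g=0$, the middle component may be omitted.*

**Proof.** Since $z+u_k\in\operatorname{dom}h$ and $\langle\xi,u_k\rangle>0$, we have $\xi\notin N(z\mid\operatorname{dom}h)$. This is the constraint qualification for the present data. The vector $(y',0,1)$ is a multiplier and $e=(0,0,\beta)$. Hence, near $0$,

$$\hat f(x)-\hat f(0)\ge H(u)+g(x)+\psi(x)+\tfrac12\beta(x)\ge\tfrac12\beta(x).$$

On the other hand, $x_k$ satisfies the inequality constraint and $f(x_k)<f(0)$. □

**Theorem 5.1.** *Suppose that $h$ is not second-order flat at $z\in\operatorname{dom}\partial h$. Then there are a differentiable convex function $g$ on $\mathbb R^{m+1}$ and polynomial data of degree at most two with the following property. For the outer function $h\oplus g\oplus\iota_{\mathbb R_-}$, the basic constraint qualification and* (1.2) *hold at a point that is not a local minimizer.*

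**Proof.** For suitable $y,y'$ there are $a>0$ and $(u_k,v_k)\to0$ with $v_k\in\partial H(u_k)$ and

$$\langle\xi,u_k\rangle>at_k^2,\qquad\text{where }t_k:=\big(|u_k|^2+\langle v_k,u_k\rangle\big)^{1/2}>0.$$

Put $x_k:=(u_k,\langle v_k,u_k\rangle^{1/2})$, so that $|x_k|=t_k$. The affine function $\ell_k(u):=H(u_k)+\langle v_k,u-u_k\rangle$ minorizes $H$, and

$$0\le H(u_k)\le t_k^2,\qquad-t_k^2\le\ell_k(0)\le0.$$

Let $\kappa_k:=32t_k+|v_k|$. Pass to a subsequence for which

$$\kappa_{k+1}\le2^{-k-2}t_k,\qquad\kappa_kt_{k+1}\le t_k^2\qquad(k\ge1).$$

We construct $g$ so that $H+g\ge8|x|^2$ near $0$, with approximate equality at each $x_k$.

For a compact interval $T\subset(0,\infty)$, the function

$$q_T(r):=r^2-\operatorname{dist}(r,T)^2=\max_{t\in T}\,(2tr-t^2)$$

is convex, increasing and $C^1$, with slope at most $2\max T$. Define

$$P_k(x):=8q_{[t_k/2,\,2t_k]}(|x|)-\ell_k(u),\qquad Q_k(x):=8q_{[2t_{k+1},\,t_k/2]}(|x|).$$

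These functions are convex, $\kappa_k$-Lipschitz, and $C^1$ away from $0$. Moreover $P_k(0)\le-t_k^2$ and $Q_k(0)<0$. For $p\ge2$ set

$$g:=\Big(\sum_{k\ge1}\big[(P_k)_+^p+(Q_k)_+^p\big]\Big)^{1/p}.$$

As an $\ell^p$-norm of nonnegative convex functions, $g$ is convex. Because $\sum\kappa_k<\infty$, the series and its derivative converge locally uniformly. Its sum is positive at every $x\ne0$, since $Q_k(x)>0$ for large $k$. Thus $g$ is differentiable away from $0$. Each positive part vanishes near $0$ and is at most $\kappa_k|x|$, so $g(x)=o(|x|)$. Hence $g$ is differentiable everywhere, and therefore $C^1$.

The intervals used above cover $(0,2t_1]$, and $H\ge\max\{0,\ell_k\}$. It follows that

$$H(u)+g(x)\ge8|x|^2\qquad\text{for }|x|\le2t_1.$$

At $x_j$ the terms are as follows:

- $P_j(x_j)=8t_j^2-H(u_j)\ge7t_j^2$ and $Q_j(x_j)=6t_j^2$.
- For $k<j$, we have $P_k(x_j)\le-t_k^2+\kappa_kt_j\le0$ and $Q_k(x_j)=32t_{k+1}(t_j-t_{k+1})\le0$.
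- For $k>j$, both terms are at most $\kappa_kt_j\le2^{-k-1}t_j^2$.

Therefore $g(x_j)\le3^{1/p}P_j(x_j)$, and

$$H(u_j)+g(x_j)-8t_j^2\le8(3^{1/p}-1)t_j^2<\tfrac12at_j^2$$

if $p$ is large. Apply Lemma 5.1 with $\psi=-8|x|^2$ and $\beta=a|x|^2$, and use (4.5). □

**Corollary 5.1.** *Let $\mathcal C$ be a class of convex functions that is closed under direct sums and contains $\iota_{\mathbb R_-}$ and all finite differentiable convex functions. The following are equivalent:*

(a) *For every outer function in $\mathcal C$ and all $C^2$ data, the basic constraint qualification and* (1.2) *imply local minimality.*

(b) *Every member of $\mathcal C$ is second-order flat.*

*The second-order flat functions form the largest such class satisfying* (a).

**Proof.** Combine Proposition 2.1 with Theorems 4.2 and 5.1. □

Exact flatness is necessary for Theorem 4.1(b), and here no term $g$ is needed.

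**Theorem 5.2.** *Suppose that $h$ is not flat at $z\in\operatorname{dom}\partial h$. Then there are $C^\infty$ data for the outer function $h\oplus\iota_{\mathbb R_-}$ such that the basic constraint qualification holds at $0$, $M\neq\emptyset$, and $\hat f$ has $|e|$-growth, but $0$ is not a local minimizer of $f$.*

**Proof.** For suitable $y,y'$ there are $v_k\in\partial H(u_k)$ with $\langle\xi,u_k\rangle>0$ and, after passing to a subsequence, $|u_k|,|v_k|\le2^{-k^2}$. Define $\ell_k$ as in the preceding proof, so that $|\ell_k(0)|\le|u_k||v_k|$. Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $(\frac34,\frac54)$, with $\chi(1)=1$. Set

$$\psi(u,\tau):=-\sum_k\chi(2^k\tau)\ell_k(u),\qquad\beta(u,\tau):=\sum_k\chi(2^k\tau)\langle\xi,u_k\rangle.$$

Both functions are $C^\infty$ and vanish to infinite order at $0$. The summands have disjoint supports and $H\ge\max\{0,\ell_k\}$, so $H+\psi\ge0$. Equality holds at $x_k:=(u_k,2^{-k})$. Now apply Lemma 5.1 with $g=0$. □

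## 6. A comparison with the multiplier-dependent conditions

The standard sufficient condition replaces the left side of (1.2) by

$$\sup_{y\in M}\big\{\mathrm d^2h(z\mid y)(Ad)+d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d\big\}. \tag{6.1}$$

Here $\mathrm d^2h(z\mid y)$ is $\mathrm d^2$ applied to $u\mapsto h(z+u)-\langle y,u\rangle$. Parabolic regularity requires that this lower limit, when finite, be realized along parabolic paths. Theorem 4.2 reaches beyond that setting.

**Example.** By Corollary 2.1, the function

$$h(u):=\int_0^1\max\{0,\ \omega|u_1|-u_2-\omega^3\}\,d\omega+|u_3|$$

is flat. The integral is negligible, so $\partial h(0)=\{(0,0)\}\times[-1,1]$. For $0\le t\le1$,

$$h(\pm t,0,0)=\tfrac14t^2,\qquad h(\pm t,t^{3/2},0)=0.$$

Thus $\mathrm d^2h(0\mid y)(\pm1,0,0)=0$ for all $y\in\partial h(0)$, whereas parabolic paths give at least $\frac12$. So $h$ is not parabolically regular. For $F(x)=(x,0,x^2)$ and $F_0(x)=-\frac98x^2$, we have $f(x)=\frac18x^2$ near $0$. At $d=\pm1$, expression (6.1) equals $-\frac14$. The left side of (1.2) has the correct value $\frac14$.

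We now turn to the class on which the multiplier-dependent theory is most often used [4, 20]. Call $h$ *$C^2$-reducible* at $z$ if, near $z$,

$$h=h_0+s\circ G,$$

where $h_0$ is $C^2$, $s$ is sublinear, and $G$ is a $C^2$ submersion with $G(z)=0$. By adding coordinates and absorbing linear maps, we may assume that $G$ is a local diffeomorphism with $G'(z)=I$ and $\nabla h_0(z)=0$. Write $\Gamma:=G^{-1}$. For $z'$ near $z$,

$$\partial h(z')=\nabla h_0(z')+G'(z')^{\mathrm T}\partial s(G(z')). \tag{6.2}$$

The points $z'\in\operatorname{dom}\partial h$ near $z$ with $\dim V_h(z')=\dim V_h(z)$ therefore form the $C^2$ manifold $\Gamma(V_h(z)^\perp)$. This is the *active manifold* at $z$, in the terminology of Lewis [11]. Its tangent space at $z'$ is $V_h(z')^\perp$. It is thus locally affine exactly when $V_h$ is locally constant along it.

**Lemma 6.1.** *Let $s$ be sublinear and flat at $0$, let $y\in\partial s(0)$, and let $v_k\to0$. Suppose that for each $y''\in\partial s(0)$ we eventually have $\langle y''-y,v_k\rangle\le0$. Then $\operatorname{dist}(y,\partial s(v_k))\to0$.*

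**Proof.** Suppose that the distance exceeds $\varepsilon>0$ along a subsequence. Let $p_k$ minimize $s-\langle y,\cdot\rangle+\varepsilon|\cdot-v_k|$. Then $p_k\ne v_k$, and comparison with $0$ gives $|p_k-v_k|\le|v_k|$. With $q_k:=(v_k-p_k)/|v_k-p_k|$ we have $y+\varepsilon q_k\in\partial s(p_k)$.

We may assume that $q_k\to q$, so that $y'':=y+\varepsilon q\in\partial s(0)$. Flatness gives $\langle y''-y,p_k\rangle\ge0$ eventually. Since also $\langle y''-y,v_k-p_k\rangle>0$ eventually, the hypothesis is violated. □

**Theorem 6.1.** *Let $h$ be $C^2$-reducible at every point of $\operatorname{dom}\partial h$. The following are equivalent:*

(a) *$h$ is flat.*

(b) *$h$ is second-order flat.*

(c) *For the outer function $h\oplus\iota_{\mathbb R_-}$ and all $C^2$ data, the basic constraint qualification and* (1.2) *imply local minimality.*

(d) *Every active manifold of $h$ is locally affine.*

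**Proof.** Clearly (a) implies (b). Proposition 2.1 and Theorem 4.2 show that (b) implies (c).

(c) ⇒ (d). If (d) fails, some active manifold has nonzero second fundamental form at some point. Translate that point to $0$ and use a reduction there. Then there is a unit vector $w\perp V_h(0)$ for which $\Gamma''(0)(w,w)$ is not orthogonal to $V_h(0)$. Choose $y,y'\in\partial h(0)$ so that $\xi=y'-y$ satisfies $\langle\xi,\Gamma''(0)(w,w)\rangle=4a>0$. For $u_k:=\Gamma(w/k)$,

$$\langle\xi,u_k\rangle=(2a+o(1))|u_k|^2.$$

Near $0$, put $\psi(u,\tau):=h_0(0)-h_0(u)-\langle y,G(u)-u\rangle$. Then $H+\psi=s(G(u))-\langle y,G(u)\rangle\ge0$, with equality at $x_k:=(u_k,0)$. Lemma 5.1 with $g=0$ and $\beta=a|x|^2$, together with (4.5), contradicts (c).

(d) ⇒ (a). We prove two statements by induction on $\dim V_h(z)$, over all everywhere reducible $h$ satisfying (d):

(i) $h$ is flat at $z$.

(ii) For each $r>0$, $V_h$ takes finitely many values on the points near $z$ that have a subgradient in $r\mathbb B$.

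In dimension zero, $h$ is smooth near $z$ and both are clear. For the inductive step take $z=0$.

*Step 1: comparison of $h$ and $s$.* Let $v\in\operatorname{dom}\partial s$ be small and put $\gamma(t):=\Gamma(tv)$ for $0<t\le1$. By (6.2),

$$V_h(\gamma(t))=G'(\gamma(t))^{\mathrm T}V_s(v).$$

This subspace has constant dimension, so $\gamma$ lies locally in the active manifold at each of its points. By (d), $V_h(\gamma(t))$ is constant and orthogonal to $\gamma'(t)$. Letting $t\downarrow0$ gives

$$V_h(\Gamma(v))=V_s(v),\qquad\Gamma(v)\perp V_s(v). \tag{6.3}$$

Near $0$ we have $s=(h-h_0)\circ\Gamma$. By homogeneity, $s$ is therefore reducible throughout $\operatorname{dom}\partial s$, and by (6.3) it satisfies (d). The induction hypothesis applies to $s$ outside $V_s(0)^\perp$. Lemma 2.1(1) then shows that $s$ is flat at $0$.

The set $D_r:=\{v:\partial s(v)\cap r\mathbb B\ne\emptyset\}$ is closed, so it meets the unit sphere of $V_s(0)$ in a compact set. By the induction hypothesis, $V_s$ takes finitely many values on that compact set, and hence on $D_r$. With (6.2) and (6.3), this proves (ii).

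*Step 2: flatness.* Let $y_k\in\partial h(u_k)$ with $(u_k,y_k)\to(0,y)$. Let $y'\in\partial h(0)$, and put $\xi:=y'-y$ and $v_k:=G(u_k)$. By (6.2), $y$ is a limit of subgradients of $s$ at $v_k$. Thus for each $y''\in\partial s(0)$,

$$\langle y''-y,v_k\rangle\le0\quad\text{eventually.} \tag{6.4}$$

We expand $v_k$ lexicographically (compare [14]), passing to subsequences as needed. Start with $E=\{0\}$, and let $\tilde v_k$ denote the projection of $v_k$ onto $E$. If $v_k=\tilde v_k$ infinitely often, keep those indices and stop. Otherwise let $(v_k-\tilde v_k)/|v_k-\tilde v_k|\to w$. If $\langle\xi,w\rangle\ne0$, stop. If not, adjoin $w$ to $E$ and repeat.

The process ends with $E=\operatorname{span}\{w_1,\dots,w_j\}\subset\xi^\perp$. By (6.4), either $v_k=\tilde v_k$ for all $k$, or $\langle\xi,w\rangle<0$.

For any $\zeta$ not orthogonal to $E$, both $\langle\zeta,v_k\rangle$ and $\langle\zeta,\tilde v_k\rangle$ eventually have the sign of the first nonzero $\langle\zeta,w_i\rangle$. Hence (6.4) holds for $\tilde v_k$. Since $\xi\perp\tilde v_k$, it also holds with $y'$ in place of $y$. By Lemma 6.1, both $y$ and $y'$ are limits of subgradients of $s$ at $\tilde v_k$.

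It follows that $\operatorname{dist}(\xi,V_s(\tilde v_k))\to0$. By Step 1 only finitely many of these subspaces occur, so eventually $\xi\in V_s(\tilde v_k)$. Then (6.3) gives $\xi\perp\Gamma(\tilde v_k)$, and

$$\langle\xi,u_k\rangle=\langle\xi,\Gamma(v_k)-\Gamma(\tilde v_k)\rangle=\langle\xi,v_k-\tilde v_k\rangle+o(|v_k-\tilde v_k|)\le0$$

for large $k$. This proves (i). □

**Example.** The following functions are $C^2$-reducible [4, 20] and have curved active manifolds: the indicator of a second-order cone of dimension at least three, the indicator of the positive semidefinite cone of order at least two, and the largest eigenvalue of a symmetric matrix of order at least three. Statement (c) fails for each of them.

## 7. Final comment

The necessity results concern outer functions used together with other terms, and this restriction matters. The indicator of a disc is not second-order flat. When it is the entire outer function, however, the basic constraint qualification forces the multiplier to be unique, so Theorem 4.2 still applies. We have not characterized the validity of (1.2) for a single outer function with nothing adjoined.

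The interest of Burke and Poliquin in these conditions came from algorithms, and we have proved no convergence result. Theorem 4.1 does identify a setting in which a method may treat $h$ through the linearized convex problem alone, and $F''$ through the multiplier set alone, without losing the information that decides quadratic growth.
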